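\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\kopt}{k_{\mathrm{opt}}}

\title{Strong approximation and threshold selection for truncated and
non-truncated Pareto-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Beirlant, Fraga Alves and Gomes (2016) obtained the limit law of the truncated
Hill estimator for one deterministic number $k$ of top observations, separately
under rough and light truncation. In applications the estimates are plotted
against $k$, and $k$ is then chosen from the data. We show that the entire plot
is approximated by one Wiener process, run on an explicit information scale
$V_k$, whatever the speed at which the truncation point grows. The stochastic
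error is of order $(\log V_k)/V_k$, uniformly in $k$, and this order cannot be
improved. A Darling--Erd\H{o}s theorem and confidence intervals valid
simultaneously in $k$ follow. For smooth tails of Hall type we also construct a
fully data-driven $k$ which performs, to first order, like the minimizer of the
asymptotic mean squared error. It requires no knowledge of the second order
parameters, of the truncation point, or of whether there is truncation at all.
\end{abstract}

\section{Introduction}

Power laws often describe large losses well up to a physical or contractual
bound. To model this, let $W>0$ have a continuous distribution function $F_W$ of
Pareto type, with tail quantile function
\[
U_W(y)=F_W^{\leftarrow}(1-1/y)=y^{\xi}\ell_U(y),\qquad \xi=1/\alpha>0,
\]
where $\ell_U$ is slowly varying. One observes $n$ independent copies of
$X=_dW\,|\,W<T$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. Throughout,
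$T=T_n\to\infty$ at an arbitrary speed, and $T=\infty$ is allowed. We write
\[
D_T=\bar F_W(T)/F_W(T),\qquad d=nD_T,
\]
so that $d\ge0$ and $d=o(n)$.

Let $H_{k,n}=k^{-1}\sum_{j=0}^{k-1}\log(X_{n-j,n}/X_{n-k,n})$ be Hill's
statistic and put $L_k=\log(X_{n,n}/X_{n-k,n})$. The truncated Hill estimator
$\hat\xi_k=1/\hat\alpha^T_{k,n}$ of Aban, Meerschaert and Panorska (2006) is the
root $x>0$ of
\begin{equation}\label{est}
H_{k,n}=x\,\varphi(L_k/x),\qquad \varphi(t)=1-\frac{t}{e^t-1}.
\end{equation}
If there is no root we set $\hat\xi_k=H_{k,n}$. Nuyts (2010) proposed a close
variant, together with trimming of the largest data.

Theorem 1 of Beirlant, Fraga Alves and Gomes (2016), henceforth BFG, gives the
asymptotic bias and normal limit of $\hat\xi_k$ in two cases: rough truncation,
$k/d\to\kappa\in(0,\infty)$, and light truncation, $k/d\to\infty$, the latter
with a side condition on $D_T$. The preprint of Beirlant, Fraga Alves, Gomes and
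Meerschaert (2014) also states expansions with trimming and for $k/d\to0$.
Beirlant, Fraga Alves and Reynkens (2017) treat other domains of attraction, and
Albrecher and Beirlant (2025) give a recent survey. These limit theorems all
concern one deterministic sequence $k$. A plot of $\hat\xi_k$, however, can pass
through all three regimes of $k/d$, and a $k$ read from it is random. BFG choose
$k$ by maximizing a correlation in a QQ-plot and leave the improvement of this
choice to future work.

More is known for Hill's estimator when $T=\infty$. Mason and Turova (1994)
proved weak convergence of the Hill process, and Kaufmann and Reiss (1998)
approximated it uniformly in $k$. Sasaki and Wang (2022) study intervals valid
over a range of $k$. Following Hall and Welsh (1985), Drees and Kaufmann (1998)
estimated the optimal $k$ by a sequential rule. Closer to our setting, Zou,
Davis and Samorodnitsky (2017) proved a functional limit theorem for Hill's
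statistic with the top values removed, on the scale of one intermediate
sequence. Chakrabarty (2011) proved asymptotic normality of Hill's estimator
with a random $k$ under another truncation mechanism.

Here we strengthen the theorem of BFG to a strong approximation which holds for
all $k$ at once and has the best possible rate. The main step is an analogue of
R\'enyi's (1953) representation. Up to an explicit logarithmic term and a
bounded error, the likelihood score is a weighted partial sum of independent
centred exponential variables, with weights that \emph{do not depend on $k$}.

Section 2 introduces the information and bias functions. Section 3 defines the
threshold rule and the simultaneous intervals. The theorems are stated in
Section 4 and proved in the supplementary material that follows the references.

\section{Information and bias at all levels of truncation}

Let $h_\rho(y)=(y^\rho-1)/\rho$, with $h_0=\log$. We always assume the second
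order condition of BFG, in which we also admit $\rho=0$.
\begin{itemize}
\item[(A)] For some $\rho\le0$ and every $y>0$,
\[
\log\frac{\ell_U(xy)}{\ell_U(x)}=b(x)\{h_\rho(y)+o(1)\},\qquad x\to\infty,
\]
where $b(x)\to0$, $b$ has constant sign and $|b|$ is regularly varying with
index $\rho$. The strict Pareto case, with $\ell_U$ constant and $b\equiv0$, is
included.
\end{itemize}
Condition (A) controls increments of $\log\ell_U$ only up to $o(b)$. When
$k/d\to0$ the top $k$ log-data fill a shrinking interval, and there we use the
differentiable form of (A).
\begin{itemize}
\item[(B)] The function $g(s)=\log\ell_U(e^s)$ is ultimately twice continuously
differentiable, with $g'(s)=b(e^s)\{1+o(1)\}$ and $g''(s)=b(e^s)\{\rho+o(1)\}$.
\end{itemize}
The Pareto, Burr and Fr\'echet distributions satisfy both conditions.

For $0<\kappa<\infty$ put
\[
w(\kappa)=1-\frac{\log(1+\kappa)}{\kappa},\qquad
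\delta_\kappa=1-\frac{1+\kappa}{\kappa^2}\log^2(1+\kappa),
\]
and let $w(0)=0$, $w(\infty)=\delta_\infty=1$ and $k/0=\infty$. Differentiation
gives $(\kappa\delta_\kappa)'=w(\kappa)^2$. The \emph{information} at a real
$k>0$ is
\begin{equation}\label{V}
V_k=k\delta_{k/d}=\int_0^kw(u/d)^2\,du\;\asymp\;k\min(1,k/d)^2 .
\end{equation}
Thus $V_k\to\infty$ if and only if $k/(1+d)^{2/3}\to\infty$.

For the bias, put $q(\kappa)=-h_\rho(1/(1+\kappa))$ and
\begin{equation}\label{beta}
\beta_\kappa=\frac1\kappa\Big\{(1+\kappa)w(\kappa)q(\kappa)
-\int_0^\kappa q(u)\,du\Big\},\qquad
m_\rho(\kappa)=(1+\kappa)^\rho\frac{\beta_\kappa}{\delta_\kappa}.
\end{equation}
The constants $\delta_\kappa$ and $\beta_\kappa$ are those of BFG, the second in
rearranged form. By Lemma \ref{lem} below, $m_\rho$ is positive and continuous
on $[0,\infty]$, with $m_\rho(0)=1-\rho$ and $m_\rho(\infty)=1/(1-\rho)$.
Finally let
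\[
b_k=b\big(n/(k+d)\big).
\]

\section{Threshold selection and simultaneous intervals}

Suppose first that $b(x)\sim cx^\rho$ with $c\ne0$ and $\rho<0$. Theorem
\ref{t1} leads to the asymptotic mean squared error
\begin{equation}\label{amse}
M(k)=\frac{\xi^2}{k\delta_{k/d}}+\bar b(k)^2,\qquad
\bar b(k)=c\Big(\frac{n}{k+d}\Big)^{\rho}m_\rho(k/d).
\end{equation}
Let $\kopt$ minimize $M$ over $\{1,\dots,n-1\}$, and let $M^*=M(\kopt)$. The
four unknowns $\xi,d,\rho,c$ are estimated as follows.
\begin{enumerate}
\item With $k_0=\lfloor n^{9/10}\rfloor$, put $\tilde\xi=\hat\xi_{k_0}$ and
$\hat d=k_0/\{\exp(L_{k_0}/\tilde\xi)-1\}$.
\item Put $I_k=\hat\xi_{2k}-\hat\xi_k$. Let $\tilde k$ be the smallest integer
$k\ge\hat d+\log n$ with $|I_k|>k^{-1/4}$. Put
$k'=\lceil(n\tilde k)^{1/2}\rceil$ and $k''=\lceil(nk')^{1/2}\rceil$.
\item Put
\[
\hat\rho=-\frac{\log|I_{k''}/I_{k'}|}{\log(k''/k')},\qquad
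\hat c=\frac{1-\hat\rho}{2^{-\hat\rho}-1}\,I_{k'}\,(k'/n)^{\hat\rho}.
\]
\item Let $\hat M$ be \eqref{amse} with $(\tilde\xi,\hat d,\hat\rho,\hat c)$ in
place of $(\xi,d,\rho,c)$, and let $\hat k$ minimize $\hat M$ over
$\{1,\dots,n-1\}$.
\end{enumerate}
If a step is undefined or $\hat\rho\ge0$, take $\hat k=k_0$. The statistic
$\hat d/n$ is essentially the estimator of $D_T$ in BFG without its correction
term. The idea of locating the bias by a stopping time is from Drees and
Kaufmann (1998).

The simultaneous intervals do not need $b(x)\sim cx^\rho$. Let
\begin{equation}\label{Delta}
\Delta(t)=\varphi(t)-t\varphi'(t)=1-\frac{t^2e^t}{(e^t-1)^2},
\end{equation}
and estimate $V_k$ by $\hat V_k=k\Delta(L_k/\hat\xi_k)$. For deterministic
$k_1\le k_2$ put
\[
Z_n=\max_{k_1\le k\le k_2}\hat V_k^{1/2}\,|\hat\xi_k/\xi-1| .
\]
Then $Z_n\le z$ means that $\alpha$ lies in every one of the intervals
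$\hat\alpha^T_{k,n}(1\pm z\hat V_k^{-1/2})$, $k_1\le k\le k_2$. Hence
$P(Z_n\le z)$ is a lower bound for the coverage at any $k$ in this range,
however that $k$ is chosen.

\section{Asymptotics of the estimator process and the threshold rule}

We call a sequence of non-random sets $\K_n\subset\{1,\dots,n-1\}$
\emph{admissible} if
\[
\min_{k\in\K_n}V_k\to\infty,\qquad \max_{k\in\K_n}k/n\to0,
\]
and either (B) holds or $\min\K_n\ge\varepsilon d$ for some fixed
$\varepsilon>0$. A term is $O_p(a_k)$ or $o_p(a_k)$ \emph{uniformly} if it
equals $a_k$ times a factor whose maximum modulus over $k$ is $O_p(1)$ or
$o_p(1)$.

\begin{thm}\label{t1}
Assume (A), and let $T=T_n\to\infty$ be arbitrary.
\begin{enumerate}[(a)]
\item The samples can be constructed together with standard Wiener processes
$\W_n$ such that the following holds for every admissible $\K_n$. With
probability tending to one, \eqref{est} has a unique root for all $k\in\K_n$,
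and uniformly in $k\in\K_n$
\begin{equation}\label{main}
\hat\xi_k-\xi=\xi\,\frac{\W_n(V_k)}{V_k}+b_k\{m_\rho(k/d)+o_p(1)\}
+O_p\Big(\frac{\log V_k}{V_k}\Big).
\end{equation}
\item The order of the last term is optimal. Let $W$ be strict Pareto, and let
$k_n\to\infty$ with $k_n=o(n)$ and $d=O(k_n)$. There is $c_0>0$ such that, for
any Wiener processes $\W_n$ defined on the same space as the samples,
\[
P\Big(\max_{k_n\le k\le2k_n}\frac{V_k}{\log V_k}
\Big|\hat\xi_k-\xi-\xi\frac{\W_n(V_k)}{V_k}\Big|\ge c_0\Big)\to1 .
\]
\item Part (a) remains true if the $r-1$ largest observations are deleted before
$\hat\xi_k$ is computed, for any $1\le r=r_n=o(n)$, provided that $d$ is
replaced by $nD_T+r-1$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark 1.} Theorem 1 of BFG is the case where $\K_n$ is one
point, and this case needs only (A). If $k/d\to\kappa\in(0,\infty)$, then
$V_k\sim k\delta_\kappa$ and
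$b_km_\rho(k/d)\sim b(1/\bar F_W(T))\beta_\kappa/\delta_\kappa$. If
$k/d\to\infty$, then $V_k\sim k$ and $b_km_\rho(k/d)\sim b(n/k)/(1-\rho)$, with
no side condition on $D_T$. The expansion \eqref{main} adds the joint behaviour
within and across the regimes. For instance, the Gaussian terms at $k<l$ have
correlation $(V_k/V_l)^{1/2}$. This is close to $(k/l)^{3/2}$ when $l\ll d$, and
to the value $(k/l)^{1/2}$ of the ordinary Hill plot when $k\gg d$.

\medskip
For the next result put $\Theta_n=V_{k_2}/V_{k_1}$,
$\hat\Theta_n=\hat V_{k_2}/\hat V_{k_1}$ and
\[
a(\theta)=(2\log\log\theta)^{1/2},\qquad
a^*(\theta)=2\log\log\theta+\tfrac12\log\log\log\theta-\tfrac12\log(4\pi).
\]

\begin{thm}\label{t2}
Assume (A), let $\{k_1,\dots,k_2\}$ be admissible, and suppose that
$\epsilon_n=\max_{k_1\le k\le k_2}V_k^{1/2}|b_k|\to0$. Then
$\hat\Theta_n/\Theta_n\to_p1$, and the following hold.
\begin{enumerate}[(a)]
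\item If $\Theta_n\to\theta<\infty$, then
$Z_n\to_d\sup_{1\le u\le\theta}|\W(u)|/\sqrt u$ for a standard Wiener process
$\W$.
\item If $\Theta_n\to\infty$, $V_{k_1}\ge\log n$ and
$\epsilon_n^2\log\log n\to0$, then for all real $x$
\[
P\big(a(\hat\Theta_n)Z_n-a^*(\hat\Theta_n)\le x\big)\to\exp(-2e^{-x}).
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{t3}
Assume (A) and (B) with $b(x)\sim cx^\rho$, $c\neq0$, $\rho<0$. For every
sequence $T_n\to\infty$, including $T_n=\infty$,
\[
M(\hat k)/M^*\to_p1\qquad\text{and}\qquad
\hat\xi_{\hat k}-\hat\xi_{\kopt}=o_p(\sqrt{M^*}),
\]
where $\sqrt{M^*}\asymp n^{\rho/(1-2\rho)}+D_T^{-\rho}$. Consequently, with
$\mathcal N_n$ standard normal,
\[
\hat\xi_{\hat k}-\xi=\xi V_{\kopt}^{-1/2}\mathcal N_n+\bar b(\kopt)
+o_p(\sqrt{M^*}).
\]
\end{thm}

\noindent\textbf{Remark 2.} Let $k_\infty=n^{-2\rho/(1-2\rho)}$. If
$d=O(k_\infty)$, then $M^*\asymp1/k_\infty$, which forces
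$\kopt\asymp k_\infty$. So the optimum lies in the light regime when
$d=o(k_\infty)$ and in the rough regime when $d\asymp k_\infty$. If
$d/k_\infty\to\infty$, then
$M(\lceil\kappa d\rceil)\sim c^2D_T^{-2\rho}(\beta_\kappa/\delta_\kappa)^2$ for
each $\kappa>0$. Since $\beta_\kappa/\delta_\kappa$ is strictly increasing, it
follows that $\kopt/d\to0$, which is outside both cases of BFG. The same rule
$\hat k$ handles all three situations.

\section{Conclusion}

The pointwise limit theorem for the truncated Hill estimator has been replaced
by a description of the whole plot.
\begin{itemize}
\item The stochastic part of the plot is the same at every truncation level once
$k$ is replaced by $V_k$. The approximation has the optimal rate and covers
trimming.
\item Intervals can be made valid simultaneously over a range of $k$, with
critical values that depend only on an observable information ratio.
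\item For smooth tails with $b(x)\sim cx^\rho$, estimating the optimal threshold
costs nothing to first order, with or without truncation. This is an asymptotic
statement; we have not tuned the pilot steps for finite samples.
\end{itemize}

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Aban, I.B., Meerschaert, M.M. and Panorska, A.K. (2006). Parameter
estimation for the truncated Pareto distribution. \emph{J. Amer. Statist.
Assoc.} 101, 270--277.
\item Albrecher, H. and Beirlant, J. (2025). Statistics of extremes for the
insurance industry. arXiv:2511.22272.
\item Beirlant, J., Fraga Alves, I. and Gomes, I. (2016). Tail fitting for
truncated and non-truncated Pareto-type distributions. \emph{Extremes} 19,
429--462. arXiv:1505.05189.
\item Beirlant, J., Fraga Alves, I., Gomes, I. and Meerschaert, M.M. (2014).
Extreme value statistics for truncated Pareto-type distributions.
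arXiv:1410.4097.
\item Beirlant, J., Fraga Alves, I. and Reynkens, T. (2017). Fitting tails
affected by truncation. \emph{Electron. J. Statist.} 11. arXiv:1606.02090.
\item Chakrabarty, A. (2011). Asymptotic normality of Hill estimator for
truncated data. \emph{Electron. J. Probab.} 16, 2039--2058.
\item Darling, D.A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of
normalized sums of independent random variables. \emph{Duke Math. J.} 23,
143--155.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: an
Introduction}. Springer.
\item Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction
in univariate extreme value estimation. \emph{Stochastic Process. Appl.} 75,
149--172.
\item Hall, P. and Welsh, A.H. (1985). Adaptive estimates of parameters of
regular variation. \emph{Ann. Statist.} 13, 331--341.
\item Kaufmann, E. and Reiss, R.-D. (1998). Approximation of the Hill estimator
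process. \emph{Statist. Probab. Lett.} 39, 347--354.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1976). An approximation of
partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw.
Gebiete} 34, 33--58.
\item Mason, D.M. and Turova, T.S. (1994). Weak convergence of the Hill
estimator process. In \emph{Extreme Value Theory and Applications}. Kluwer.
\item Nuyts, J. (2010). Inference about the tail of a distribution: improvement
on the Hill estimator. \emph{Int. J. Math. Math. Sci.}
\item R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Math.
Acad. Sci. Hungar.} 4, 191--231.
\item Sasaki, Y. and Wang, Y. (2022). On uniform confidence intervals for the
tail index and the extreme quantile. arXiv:2210.05074.
\item Zou, J., Davis, R.A. and Samorodnitsky, G. (2017). Extreme value analysis
without the largest values: what can be done? arXiv:1712.07381.
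\end{description}}

\newpage
\section*{Supplementary material: proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Constants $C$ do not depend on $n$, $k$ or $T$. All $O_p$ and $o_p$ terms are
uniform over the indices under consideration. Put $\lambda(x)=\log\log(x+16)$,
and note that $\lambda(x)/x$ decreases. Let $g(s)=\log\ell_U(e^s)$ and
$h(y)=h_\rho(e^y)$. Let $P_t$ be the standard exponential law conditioned on
$[0,t]$; its mean is $\varphi(t)$. For $t=\log(1+\kappa)$ we have
$\varphi(t)=w(\kappa)$ and $\Delta(t)=\delta_\kappa$.

Besides textbook facts we use three published results.
\begin{itemize}
\item By Koml\'os, Major and Tusn\'ady (1976), there are independent standard
exponential variables $E_i$ and a Wiener process $\W$ such that
\begin{equation}\label{KMT}
\sup_{j\ge1}\frac{|\sum_{i\le j}(E_i-1)-\W(j)|}{\log(j+1)}<\infty\quad
\text{a.s.}
\end{equation}
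\item By Drees' inequality (de Haan and Ferreira, 2006, Theorem B.2.18),
condition (A) with $b\not\equiv0$ implies
\begin{equation}\label{Drees}
\sup_{y\ge0}e^{-y/4}\Big|\frac{g(s+y)-g(s)}{b(e^s)}-h(y)\Big|\to0,
\qquad s\to\infty.
\end{equation}
\item By Darling and Erd\H{o}s (1956), as $\theta\to\infty$,
\begin{equation}\label{DE}
P\Big(a(\theta)\sup_{1\le u\le\theta}\frac{|\W(u)|}{\sqrt u}-a^*(\theta)
\le x\Big)\to\exp(-2e^{-x}).
\end{equation}
\end{itemize}

\begin{lem}\label{lem}
\begin{enumerate}[(a)]
\item The functions $\omega(x)=w(e^x)$ and $\Omega(x)=\log(1+e^x)-\omega(x)$
satisfy $\Omega'=\omega$ and $0\le\omega'(x)\le Ce^{-3|x|/4}$.
\item We have $\Delta(t)\asymp(t\wedge1)^2$,
$|\varphi'(t)|+|\varphi''(t)|\le Ce^{-3t/4}$, and
\[
0\le(\log\Delta)'(t)\le\frac{Ce^{-t/2}}{t\wedge1},\qquad
0\le\kappa\frac{d}{d\kappa}\log\delta_\kappa\le C(1+\kappa)^{-1/2}.
\]
\item For $t>0$,
\begin{equation}\label{mident}
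\int h\,dP_t-\varphi'(t)h(t)=\Delta(t)\,m_\rho(e^t-1).
\end{equation}
The function $m_\rho$ is positive and continuous on $[0,\infty]$, with end
values $1-\rho$ and $1/(1-\rho)$. It is continuous in $\rho<0$, uniformly in
$\kappa$. For $\rho<0$, the ratio $\beta_\kappa/\delta_\kappa$ increases
strictly in $\kappa$ and is a convex function of $1/(\kappa\delta_\kappa)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\omega'(x)=e^{-x}\log(1+e^x)-(1+e^x)^{-1}\ge0$, which gives
$\Omega'=\omega$. This derivative is at most $e^x$ for $x\le0$ and at most
$(1+x)e^{-x}$ for $x\ge0$.

(b) The function $\varphi$ is analytic on $[0,\infty)$. The function
$\Delta(t)=1-\{(t/2)/\sinh(t/2)\}^2$ increases and equals $t^2/12+O(t^4)$ at
zero. At infinity $\varphi'$, $\varphi''$ and $\Delta'$ are $O(t^2e^{-t})$. The
last bound follows because its middle term equals
$(1-e^{-t})(\log\Delta)'(t)$ at $t=\log(1+\kappa)$.

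(c) If $u$ is uniform on $(0,1)$, then $Y=\log\{(1+\kappa)/(1+\kappa u)\}$ has
law $P_t$, and $h(Y)=(1+\kappa)^\rho\{q(\kappa)-q(\kappa u)\}$. The identity
$\Omega'=\omega$ reads $\kappa\{1-\varphi'(t)\}=(1+\kappa)w(\kappa)$. Together
these give \eqref{mident}. Letting $t\to\infty$ gives
$m_\rho(\infty)=1/(1-\rho)$.

Next, $\{(1+\kappa)w\}'=1-w/\kappa$ and $q'=(1+\kappa)^{-\rho-1}$. Hence
$(\kappa\beta_\kappa)'=w(\kappa)^2\nu(\kappa)$, where
\[
\nu(\kappa)=\frac{\kappa(1+\kappa)^{-\rho}-q(\kappa)}{\kappa-\log(1+\kappa)}
=(1-\rho)\frac{\int_0^\kappa(1+u)^{-\rho}\frac{u}{1+u}\,du}
{\int_0^\kappa\frac{u}{1+u}\,du}.
\]
Therefore $\beta_\kappa/\delta_\kappa=\int_0^\kappa\nu w^2/\int_0^\kappa w^2$.
So $m_\rho(\kappa)/(1-\rho)$ is an average of $y^\rho$ over
$1\le y\le1+\kappa$, with weights free of $\rho$. This gives positivity and the
value at zero. It also gives the uniform continuity in $\rho$, since
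$y^\rho\log y\le1/|\rho|$.

For $\rho<0$, the function $\nu$ is a running average of a strictly increasing
function. So $\nu$ increases strictly, and then so does
$\beta_\kappa/\delta_\kappa$. Write
$\kappa\beta_\kappa=\Psi(\kappa\delta_\kappa)$. The slope of $\Psi$ is $\nu$,
so $\Psi$ is convex. Thus $\beta_\kappa/\delta_\kappa=z\Psi(1/z)$ is convex in
$z=1/(\kappa\delta_\kappa)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}.}
With uniform order statistics $U_{j,n}$ we may write
$X_{n-j,n}=U_W\{(1+D_T)/(D_T+U_{j+1,n})\}$. The variables
$(U_{j+1,n}-U_{1,n})/(1-U_{1,n})$, $1\le j<n$, are the order statistics of $n-1$
uniforms, independent of $U_{1,n}$. By R\'enyi's representation we may therefore
take
\begin{equation}\label{rep}
X_{n-j,n}=U_W\Big(\frac{d^*+n}{d^*+G_j}\Big),\qquad G_0=0,\quad
G_j=n\exp\Big(-\sum_{i=j}^{n-1}\frac{E_i}{i}\Big)\quad(j\ge1).
\end{equation}
Here the $E_i$ are those of \eqref{KMT}, and $d^*=n(D_T+U_{1,n})/(1-U_{1,n})$ is
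independent of them. Since $d^*-d=n(1+D_T)U_{1,n}/(1-U_{1,n})$ converges in law
to a standard exponential variable,
\begin{equation}\label{dstar}
\sqrt{d^*}-\sqrt d=O_p(1),\qquad 1/d^*=O_p(1).
\end{equation}
In particular $d^*/(d+1)$ and its reciprocal are $O_p(1)$. Apart from its
independence of the $E_i$, nothing else about $d^*$ is used.

Put $\eta_j=\log(G_j/j)=-\sum_{i=j}^{n-1}(E_i-1)/i+O(1/j)$. A variance
computation, and summation by parts combined with the law of the iterated
logarithm, give
\begin{equation}\label{eta}
\mathbb E\eta_j^2\le C/j,\qquad \eta_j=O_p\big(\sqrt{\lambda(j)/j}\big),
\qquad 1\le j<n.
\end{equation}
Define $t_j=\log(1+G_j/d^*)$, $s_k=\log\{(d^*+n)/(d^*+G_k)\}$ and
$\gamma_k(y)=g(s_k+y)-g(s_k)$. Then for $0\le j<k$
\begin{equation}\label{exc}
\log(X_{n-j,n}/X_{n-k,n})=\xi(t_k-t_j)+\gamma_k(t_k-t_j).
\end{equation}
The first proposition deals with the score of the strict Pareto model,
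\[
S_k=\sum_{j=0}^{k-1}\{t_k-t_j-\varphi(t_k)\}.
\]
Let $V_0=0$ and $w_j=(V_j-V_{j-1})^{1/2}$. If $d=0$ then $w_j=1$. Otherwise
\eqref{V} gives $w((j-1)/d)\le w_j\le w(j/d)$. So the $w_j$ are positive,
nondecreasing and at most one.

\begin{prop}\label{p1}
Uniformly in $1\le k<n$,
\begin{equation}\label{renyi}
S_k=\sum_{j=1}^{k-1}w_j(E_j-1)+\log\Big(1+\frac{k}{d+1}\Big)+O_p(1).
\end{equation}
Moreover, there are standard Wiener processes $\W_n$ such that, uniformly in the
same range,
\begin{equation}\label{Sk}
S_k=\W_n(V_k)+O_p(\log(2+V_k)).
\end{equation}
\end{prop}

\begin{proof}
Put $x_j=\log(G_j/d^*)$. Then $x_{j+1}-x_j=E_j/j$, $\varphi(t_j)=\omega(x_j)$
and $t_j=\Omega(x_j)+\omega(x_j)$. Let
\[
\tilde S_k=S_k-\Omega(x_k)=(k-1)\Omega(x_k)-\sum_{j=1}^{k-1}t_j .
\]
Then $\tilde S_1=0$, and $\Omega'=\omega$ yields the exact identity
\[
\tilde S_{j+1}-\tilde S_j=j\int_{x_j}^{x_{j+1}}\omega(x)\,dx-\omega(x_j)
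=\omega(x_{j+1})(E_j-1)+R_j,
\]
where $|R_j|\le(1+E_j)\{\omega(x_{j+1})-\omega(x_j)\}$. Also
$\Omega(x_k)=\log(1+k/(d+1))+O_p(1)$ by \eqref{dstar} and \eqref{eta}. It
remains to bound the $R_j$ and to replace $\omega(x_{j+1})$ by $w_j$.

For $u>0$ let $p_j(u)=\min(j/u,u/j)^{3/4}$. Splitting the sums at $j=u$ shows
that
\begin{equation}\label{p}
\sum_{j\ge1}p_j(u)/j\le C,\qquad \sum_{j\ge1}p_j(u)^2\le Cu .
\end{equation}
By \eqref{eta}, the event $\{\max_j|\eta_j|\le A\}$ has probability close to one
for large $A$, uniformly in $n$. On it, $x_j$ and $x_{j+1}$ lie within $A+1$ of
$\log(j/d^*)$, and in that range $\omega'\le C_Ap_j(d^*)$. So on this event
\[
\sum_j|R_j|\le C_A\sum_j(1+E_j)E_j\,p_j(d^*)/j .
\]
The right side has bounded expectation by independence and \eqref{p}.

Next put
\[
\zeta_j=\{\omega(x_{j+1})-w(j/d^*)\}\,1\{|\eta_{j+1}|\le A\}\,(E_j-1).
\]
The first two factors depend only on $d^*$ and $E_{j+1},\dots,E_{n-1}$. Given
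$d^*$, the $\zeta_j$ are therefore martingale differences as $j$ runs
\emph{downwards}. Since $|x_{j+1}-\log(j/d^*)|\le|\eta_{j+1}|+1/j$, we have
$\mathbb E(\zeta_j^2\mid d^*)\le C_Ap_j(d^*)^2/j$. By \eqref{p} and Doob's
inequality, $\max_k|\sum_{j=k}^{n-2}\zeta_j|=O_p(1)$. Hence also
$\max_k|\sum_{j<k}\zeta_j|=O_p(1)$.

Finally, $|\partial w(j/u)/\partial u|\le Cp_j(u)/u$. Minkowski's inequality and
\eqref{p} give, also when $d=0$,
\[
\Big(\sum_j\{w(j/d^*)-w(j/d)\}^2\Big)^{1/2}
\le C\Big|\int_d^{d^*}u^{-1/2}du\Big|=O_p(1).
\]
By telescoping, $\sum_j\{w(j/d)-w_j\}^2\le1$. Kolmogorov's inequality, applied
given $d^*$, shows that
$\max_k|\sum_{j<k}\{w(j/d^*)-w_j\}(E_j-1)|=O_p(1)$. This proves \eqref{renyi}.

Define $\W_n(0)=0$ and, for $j\ge1$ and $0\le u\le1$,
\[
\W_n(V_{j-1}+w_j^2u)=\W_n(V_{j-1})+w_j\{\W(j-1+u)-\W(j-1)\}.
\]
By Brownian scaling this is a standard Wiener process. As the $w_j$ are
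nondecreasing, summation by parts, \eqref{KMT} and $E_k=O_p(\log(k+1))$ give
\[
\sum_{j<k}w_j(E_j-1)=\W_n(V_k)+O_p(w_k\log(k+1)).
\]
So \eqref{Sk} follows from
\[
w_k\log(k+1)+\log(1+k/(d+1))\le C\log(2+V_k).
\]
For $k>d$ this holds because $V_k\ge\delta_1k$. For $\kappa=k/d\le1$ the second
term is at most $\log2$. The first is then at most
$\kappa\log(1+CV_k)+2\kappa\log(1/\kappa)$, because $w_k\le\kappa$ and
$k\le CV_k/\kappa^2$.
\end{proof}

The second proposition deals with the random information and with the slowly
varying part. Let $P^{(k)}$ be the empirical law of $t_k-t_j$, $0\le j<k$, and
put
\[
\Lambda_k(f)=\int f\,dP^{(k)}-\varphi'(t_k)f(t_k),\qquad
\Gamma_k=\gamma_k(t_k),\qquad \sigma_k=\sqrt{\lambda(V_k)/V_k}.
\]

\begin{prop}\label{p2}
Uniformly over an admissible $\K_n$, the following hold.
\begin{enumerate}[(a)]
\item $k\Delta(t_k)/V_k=1+O_p(\sigma_k)$ and $S_k/V_k=O_p(\sigma_k)$.
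\item $\Lambda_k(\gamma_k)=b_k\Delta(t_k)\{m_\rho(k/d)+o_p(1)\}$.
\item $\Gamma_k=O_p(|b_k|(t_k\wedge1)e^{t_k/4})$ and $\Gamma_k=o_p(t_k)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By Lemma \ref{lem}(b) and \eqref{dstar}, uniformly in $k\ge1$,
\begin{equation}\label{deltas}
|\log\delta_{k/d^*}-\log\delta_{k/d}|
\le C\Big|\int_d^{d^*}(uk)^{-1/2}du\Big|=O_p(k^{-1/2}).
\end{equation}
Also $\Delta(t_k)=\delta_{G_k/d^*}$ and
$|\log\delta_{G_k/d^*}-\log\delta_{k/d^*}|\le C|\eta_k|$. The first claim
follows from \eqref{eta} and $V_k\le k$. The second follows from \eqref{Sk},
because $\sup_{v\ge1}|\W_n(v)|/\sqrt{v\lambda(v)}$ is finite and its law does
not depend on $n$.

(b) We may assume $b\not\equiv0$. Since $d^*-d=O_p(1+\sqrt d)$ and
$(1+\sqrt d)/(d+k)\le2k^{-1/2}$, we have
\[
e^{s_k}=\frac{n}{k+d}\{1+o_p(1)\},\qquad e^{-t_k}=\frac{d}{d+k}+o_p(1).
\]
Hence $\min_ks_k\to_p\infty$, $b(e^{s_k})/b_k=1+o_p(1)$ and
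$m_\rho(e^{t_k}-1)=m_\rho(k/d)+o_p(1)$. Write $\gamma_k=b_k(h+e_k)$. By
\eqref{Drees},
\begin{equation}\label{ek}
\sup_{y\ge0}e^{-y/4}|e_k(y)|=o_p(1).
\end{equation}

The decreasing map $u\mapsto\log\{(d^*+G_k)/(d^*+uG_k)\}$ sends the uniform law
on $(0,1)$ to $P_{t_k}$, and the empirical law of $G_j/G_k$, $0\le j<k$, to
$P^{(k)}$. By \eqref{eta},
$\max_{j<k}|G_j/G_k-j/k|=O_p(\sqrt{\lambda(k)/k})$. So the Kolmogorov distance
between $P^{(k)}$ and $P_{t_k}$ is $o_p(1)$. Also $e^{t_k-t_j}=O_p(k/(j+1))$, by
\eqref{eta} for $j\ge1$ and by \eqref{dstar} for $j=0$. Thus both laws give mass
$O_p(e^{-y})$ to $(y,\infty)$, uniformly in $y$. Taking the geometric mean of
the two bounds, their tail functions differ by $o_p(e^{-y/2})$.

Both laws live on $[0,t_k]$, their means differ by $S_k/k$, and
$|h'(y)-1|\le|\rho|y$. Integration by parts and (a) give
\[
\int h\,d(P^{(k)}-P_{t_k})=\frac{S_k}{k}
+o_p\Big(\int_0^{t_k}ye^{-y/2}dy\Big)=o_p(\Delta(t_k)).
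\]
By \eqref{mident}, $\Lambda_k(h)=\Delta(t_k)\{m_\rho(k/d)+o_p(1)\}$.

It remains to show that $\Lambda_k(e_k)=o_p(\Delta(t_k))$. From \eqref{ek}, the
tail bound for $P^{(k)}$ and the bound for $\varphi'$ we get
$\Lambda_k(e_k)=o_p(1)$. This suffices for $k\ge\varepsilon d$, where
$1/\Delta(t_k)=O_p(1)$ by (a). Values $k<\varepsilon d$ need to be considered
only under (B), and for them $t_k=O_p(1)$. We have $e_k(0)=0$, and (B) with the
uniform convergence theorem for $b$ gives $e_k'(0)=o_p(1)$ and
$\sup_{[0,t_k]}|e_k''|=o_p(1)$. Applied to the identity function, $\Lambda_k$
equals $S_k/k+\Delta(t_k)$. So Taylor's formula gives
\[
\Lambda_k(e_k)=e_k'(0)\{S_k/k+\Delta(t_k)\}+o_p(t_k^2)=o_p(\Delta(t_k)).
\]

(c) We have $0\le h(y)\le y$. The first bound follows from \eqref{ek} when
$k\ge\varepsilon d$, and from the Taylor expansion of $e_k$ otherwise. Since
$\max_k|b_k|\to0$, it implies the second bound when $t_k\le1$. When $t_k>1$, use
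$\sup_{y\ge1}|g(s+y)-g(s)|/y\to0$, which follows from the uniform convergence
theorem for $\ell_U$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}} (\emph{continued}).
(a) By \eqref{exc},
\[
H_{k,n}=\xi\varphi(t_k)+\xi S_k/k+\int\gamma_k\,dP^{(k)},\qquad
L_k/\xi=t_k+\Gamma_k/\xi .
\]
With probability tending to one, $|\Gamma_k|/\xi\le t_k/3$ for all $k\in\K_n$.
Lemma \ref{lem}(b) and Proposition \ref{p2}(c) then give
\begin{align}
\xi\varphi(L_k/\xi)&=\xi\varphi(t_k)+\varphi'(t_k)\Gamma_k
+O_p(b_k^2\Delta(t_k)),\nonumber\\
\Delta(L_k/\xi)&=\Delta(t_k)\{1+O_p(|b_k|)\}.\label{DL}
\end{align}
With Proposition \ref{p2}(a) and (b) we obtain
\[
Q_k:=\frac{H_{k,n}-\xi\varphi(L_k/\xi)}{\Delta(L_k/\xi)}
=\xi\frac{S_k}{V_k}+b_k\{m_\rho(k/d)+o_p(1)\}+O_p(\sigma_k^2).
\]
In particular $Q_k=O_p(\sigma_k+|b_k|)=o_p(1)$.

The derivative of $x\mapsto x\varphi(L/x)$ is $\Delta(L/x)>0$. So \eqref{est}
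has at most one root, and it is equivalent to
\[
\int_\xi^x\frac{\Delta(L_k/z)}{\Delta(L_k/\xi)}\,dz=Q_k .
\]
As $t(\log\Delta)'(t)$ is bounded,
\begin{equation}\label{Dz}
\Delta(L/z)/\Delta(L/\xi)=1+O(|z-\xi|)
\quad\text{uniformly in }L>0\text{ and }|z-\xi|\le\xi/2 .
\end{equation}
Hence the root exists whenever $|Q_k|$ is below a fixed constant, and it equals
$\xi+Q_k+O(Q_k^2)$. Thus
\begin{equation}\label{lin}
\hat\xi_k-\xi=\xi\frac{S_k}{V_k}+b_k\{m_\rho(k/d)+o_p(1)\}
+O_p\Big(\frac{\lambda(V_k)}{V_k}\Big).
\end{equation}
Inserting \eqref{Sk} proves \eqref{main}.

(b) The set $\{k_n,\dots,2k_n\}$ is admissible. Put $J_k=V_k(\hat\xi_k/\xi-1)$.
By \eqref{lin} with $b\equiv0$ and by \eqref{renyi},
\[
J_{k+1}-J_k=w_k(E_k-1)+O_p(\lambda(k_n)),\qquad k_n\le k<2k_n .
\]
On this range $w_k\ge c_1>0$, and $\max_kE_k/\log k_n\to_p1$. Therefore
\[
P\big(\max_k|J_{k+1}-J_k|\ge\tfrac12c_1\log k_n\big)\to1 .
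\]
This statement concerns only the law of the sample, so it holds under every
coupling. For any Wiener process $\W_n$, the union bound and
$V_{k+1}-V_k\le1$ give
$\max_k|\W_n(V_{k+1})-\W_n(V_k)|=O_p(\sqrt{\log k_n})$. So
$\max_{k_n\le k\le2k_n}|J_k-\W_n(V_k)|\ge\frac15c_1\log k_n$ with probability
tending to one. As $V_k\le2k_n$, the claim follows.

(c) Put $n'=n-r+1$ and condition on $U_{r,n}$ instead of $U_{1,n}$. Then
\eqref{rep} holds for $X_{n'-j,n}$, with $n'$ in place of $n$ on the right and
with $d^*=n'(D_T+U_{r,n})/(1-U_{r,n})$. Replacing $U_{r,n}$ by $(r-1)/n$ in this
expression gives exactly $d=nD_T+r-1$. Since $nU_{r,n}-(r-1)=O_p(\sqrt r)$ and
$r/(nU_{r,n})=O_p(1)$, we get $d^*-d=O_p(\sqrt r)$ and $r/d^*=O_p(1)$. These
imply \eqref{dstar}. Also $d=o(n')$ and $n'\sim n$, so the proof of (a) applies
unchanged. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{t2}.}
Proposition \ref{p2}(a), \eqref{DL}, \eqref{Dz} and \eqref{lin} give
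$\hat V_k/V_k=1+O_p(\sigma_k+|b_k|)$. Hence $\hat\Theta_n/\Theta_n\to_p1$, and
by \eqref{main}
\[
\hat V_k^{1/2}|\hat\xi_k/\xi-1|=V_k^{-1/2}|\W_n(V_k)|
+O_p(V_k^{-1/2}\log V_k+\epsilon_n).
\]
The points $V_k$ are at most one apart. By the Borel--Cantelli lemma,
$\sup_{0\le u\le1}|\W_n(v+u)-\W_n(v)|=O_p(\sqrt{\log v})$ uniformly in $v\ge2$.
Therefore
\[
Z_n=\sup_{V_{k_1}\le v\le V_{k_2}}\frac{|\W_n(v)|}{\sqrt v}
+O_p(V_{k_1}^{-1/2}\log V_{k_1}+\epsilon_n).
\]
By scaling, the supremum has the law of
$\sup_{1\le u\le\Theta_n}|\W(u)|/\sqrt u$. This proves (a).

In case (b) we have $\Theta_n\le n$, so the error term is $o_p(1/a(\Theta_n))$.
Now \eqref{DE} gives the claim with $\Theta_n$ in place of $\hat\Theta_n$. The
replacement is harmless, because $Z_n=O_p(a(\Theta_n))$,
$a(\hat\Theta_n)-a(\Theta_n)=o_p(1/a(\Theta_n))$ and
$a^*(\hat\Theta_n)-a^*(\Theta_n)=o_p(1)$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{t3}.}

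\emph{Step 1: estimation of $\xi$ and $d$.} By \eqref{V},
$1/V_{k_0}=O(n^{-7/10})$. Theorem \ref{t1} gives $\tilde\xi-\xi=O_p(\tau_n)$,
where $\tau_n=n^{-7/20}+|b_{k_0}|\to0$. Since $|g'(s)|\le Ce^{\rho s}$ for large
$s$, we have $\Gamma_{k_0}=O_p(|b_{k_0}|t_{k_0})$. Hence
$L_{k_0}/\tilde\xi=t_{k_0}\{1+O_p(\tau_n)\}$.

Moreover $(1+t_{k_0})\tau_n\to_p0$. Indeed, if $d>k_0$ then $t_{k_0}=O_p(1)$,
while if $d\le k_0$ then $t_{k_0}=O_p(\log n)$ and $\tau_n$ is bounded by a
negative power of $n$. As $t\frac{d}{dt}\log(e^t-1)\le1+t$, it follows that
\[
\hat d=\frac{k_0}{e^{t_{k_0}}-1}\{1+o_p(1)\}=d^*\{1+o_p(1)\}.
\]
Combine this with \eqref{dstar}, \eqref{deltas} and Lemma \ref{lem}(b). For any
$j_n\to\infty$ we find, uniformly in $k\ge j_n$,
\begin{equation}\label{dhat}
\frac{\hat d-d}{k+d}=o_p(1),\qquad
\frac{\delta_{k/\hat d}}{\delta_{k/d}}=1+o_p(1).
\end{equation}

\emph{Step 2: estimation of $\rho$ and $c$.} Put
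\[
l_n=\log\frac{n}{d+1}\to\infty,\qquad \vartheta=\frac1{2-8\rho},\qquad
k^\circ=\lceil ne^{-\vartheta l_n}\rceil .
\]
Then $k^\circ=o(n)$, $k^\circ/(d+1)\to\infty$ and $k^\circ\ge n^{1-\vartheta}$.
The last inequality gives
\begin{equation}\label{kcirc}
(k^\circ)^{1/4}(k^\circ/n)^{-\rho}\ge n^{1/8}.
\end{equation}
Let $\mathcal J_n$ consist of the integers $k$ with
$(d+\log n)/2\le k\le3n(k^\circ/n)^{1/4}$. The set
$\mathcal J_n\cup2\mathcal J_n$ is admissible, and $V_k\asymp k$ on it. By
Theorem \ref{t1}, uniformly on $\mathcal J_n$,
\begin{equation}\label{I}
I_k=\bar b(2k)-\bar b(k)+o_p\big((k/n)^{-\rho}\big)+o_p(k^{-1/4}).
\end{equation}
Here $\bar b(2k)-\bar b(k)=O((k/n)^{-\rho})$. When $k/d\to\infty$, this
difference is asymptotic to $c'(k/n)^{-\rho}$, where
$c'=c(2^{-\rho}-1)/(1-\rho)\ne0$.

By \eqref{dhat}, $(\hat d+\log n)/(d+\log n)\to_p1$. By \eqref{kcirc} and
\eqref{I}, $(k^\circ)^{1/4}|I_{k^\circ}|\to_p\infty$. So with probability
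tending to one $\tilde k$ exists, $\tilde k\le k^\circ$, and
$\tilde k,k',k''\in\mathcal J_n$.

Applying \eqref{I} at $\tilde k$, where $|I_{\tilde k}|>\tilde k^{-1/4}$, shows
that $k^{-1/4}=O_p((k/n)^{-\rho})$ at $k=\tilde k$. By monotonicity the same
bound holds for all $k\ge\tilde k$. Also
$k'/\tilde k\ge(n/k^\circ)^{1/2}\to\infty$, so that $k'/(d+1)\to_p\infty$. Thus
\eqref{I} yields
\[
I_k=c'(k/n)^{-\rho}\{1+o_p(1)\}\qquad\text{for }k=k'\text{ and }k=k''.
\]
With probability tending to one, $\log(k''/k')\ge\vartheta l_n/4-C$ and
$\log(n/k')\le l_n$. It follows first that $\hat\rho-\rho=o_p(1/l_n)$, and then
that $\hat c\to_pc$.

For large $n$ we have $|\log\{n/(k+d)\}|\le l_n$ for all $1\le k<n$. Together
with \eqref{dhat} and Lemma \ref{lem}(c), this gives, for every $j_n\to\infty$,
\begin{equation}\label{Mhat}
\max_{j_n\le k<n}|\hat M(k)/M(k)-1|\to_p0 .
\end{equation}

\emph{Step 3: the value of the criterion.} Since $V_k\le k$ and $m_\rho$ is
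bounded away from zero, $M(k)\ge\xi^2/k+C^{-1}\{(k+d)/n\}^{-2\rho}$. This bound
and the choice $k=\lceil d+n^{-2\rho/(1-2\rho)}\rceil$ show that
$M^*\asymp n^{2\rho/(1-2\rho)}+D_T^{-2\rho}\to0$.

Use \eqref{Mhat} with $j_n=\xi^2/(2M^*)\le\kopt$. Then
\[
\tilde\xi^2/\hat k\le\hat M(\hat k)\le\hat M(\kopt)=M^*\{1+o_p(1)\}.
\]
So $\hat k\ge j_n$ with probability tending to one, and a second use of
\eqref{Mhat} gives $M(\hat k)/M^*\to_p1$.

\emph{Step 4: the estimator.} For real $k>0$ put $z(k)=1/V_k$. The function
$|\bar b|$ is convex in $z$. For $d>0$ this is Lemma \ref{lem}(c), because
$\bar b(k)=cD_T^{-\rho}\beta_{k/d}/\delta_{k/d}$. For $d=0$ it holds because
$|\bar b|$ is proportional to $z^\rho$. Define $\bar k$ by
$z(\bar k)=\{z(\hat k)+z(\kopt)\}/2$. As $\bar b$ has constant sign, convexity
gives
\[
M(\bar k)\le\tfrac12\{M(\hat k)+M^*\}
-\tfrac14\{\bar b(\hat k)-\bar b(\kopt)\}^2 .
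\]
The number $\bar k$ lies between $\hat k$ and $\kopt$, so it tends to infinity
in probability. Rounding it upwards lowers $z$ and multiplies $\bar b$ by
$1+o_p(1)$. Hence $M^*\le M(\lceil\bar k\rceil)\le M(\bar k)\{1+o_p(1)\}$. With
Step 3 and $M=\xi^2z+\bar b^2$ we conclude that
\begin{equation}\label{close}
\bar b(\hat k)-\bar b(\kopt)=o_p(\sqrt{M^*}),\qquad
z(\hat k)-z(\kopt)=o_p(M^*).
\end{equation}

The non-random set $\{1\le k<n:M(k)\le2M^*\}$ is admissible, because $M^*\to0$.
It contains $\kopt$ and, with probability tending to one, $\hat k$. Uniformly on
this set, \eqref{main} reads
\[
\hat\xi_k-\xi=\xi\,\widetilde\W_n(z(k))+\bar b(k)+o_p(\sqrt{M^*}),\qquad
\widetilde\W_n(z)=z\,\W_n(1/z).
\]
By time inversion and scaling, $u\mapsto\widetilde\W_n(M^*u)/\sqrt{M^*}$ is a
standard Wiener process. It is uniformly continuous on $[0,2/\xi^2]$, with a
modulus of continuity whose law does not depend on $n$. So \eqref{close} implies
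$\hat\xi_{\hat k}-\hat\xi_{\kopt}=o_p(\sqrt{M^*})$. The last statement of the
theorem follows with $\mathcal N_n=\W_n(V_{\kopt})/V_{\kopt}^{1/2}$. \qed

\end{document}
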